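\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]{\par\medskip\noindent\textsc{Proof of #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{The Frequency of Many-Player Games that Converge under Every Fair Playing Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We call a normal-form game \emph{robust} if best-response dynamics reaches a pure strategy Nash equilibrium from every starting profile and in every order of play, provided that the players move one at a time and each moves infinitely often. We ask how frequent robust games are among $n$-player, $m$-strategy games with i.i.d.\ continuous payoffs. As $n\to\infty$, uniformly in $m\geq 2$, the frequency is $(1-1/m)^{(1+o(1))m^n}$. The same formula holds for games solved by iterated elimination of never-best responses. For $m=2$ we obtain the asymptotic frequency $C\,n!\,(2e)^n\,2^{-2^n}$, where $C>0$ is a constant. Only a fraction of order $e^{-n}$ of the robust $2$-strategy games are dominance-solvable, and the number of pure equilibria of a random robust $2$-strategy game is asymptotically Poisson with mean $n$.
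\end{abstract}

\begin{keyword}
Pure Nash equilibrium \sep best-response dynamics \sep random games \sep playing sequences

\MSC 91A10 \sep 91A06 \sep 60C05
\end{keyword}

\end{frontmatter}

\section{Introduction}
Under best-response dynamics, the players of a game take turns, and the player whose turn it is switches to her best strategy against the current choices of the others. The rest points are the \emph{pure strategy Nash equilibria} (PSNEs). Whether one of them is reached may depend on the \emph{playing sequence}, which says who moves when. A playing sequence is \emph{fair} if every player appears in it infinitely often.

Wiese and Heinrich \cite{WH} counted games that converge from every starting profile under the clockwork sequence $1,2,\dots,n,1,2,\dots$. With two players this is essentially the only fair sequence. With more players there are many, and we can distinguish three nested classes:
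\begin{itemize}
\item \emph{Solvable} games: iterated elimination of never-best responses leaves a single profile.
\item \emph{Robust} games: a PSNE is reached from every starting profile under every fair sequence.
\item \emph{Convergent} games: a PSNE is reached from every starting profile under the clockwork sequence.
\end{itemize}

A robust game may have best-response cycles. For instance, let player 1 have a dominant strategy, and let players 2 and 3 face a Prisoners' Dilemma when she uses it and Matching Pennies when she does not. The cycle ends as soon as player 1 gets a turn.

Robust games are those in which convergence can be predicted without knowing the timing of decisions. We will investigate how frequent they are, and whether a typical one is solvable or at least has a unique PSNE.

\subsection{Related Work}
Wiese and Heinrich \cite{WH} found the exact frequency of convergent games with a unique PSNE, and of convergent $2$-player games with any number of PSNEs. Their formula answers our question for $n=2$, where the frequency is of order $1/m$. Heinrich et al.\ \cite{H} showed that for $n>2$ the clockwork dynamic converges from a given profile with probability at most $6n\sqrt{(\log q)/q}$, where $q=m^{n-1}$. This also bounds the frequency of robust games, but only by a power of $q$. Amiet et al.\ \cite{ACSZ} and Johnston et al.\ \cite{J1,J2} showed that a random playing sequence finds a PSNE in almost every many-player game that has one. Johnston et al.\ \cite{J1} also showed that games with no best-response cycle, which are robust, have frequency at most $e^{-cn2^n}$. Alon et al.\ \cite{ARY} studied the frequency of dominance-solvable games, and Pei and Takahashi \cite{PT} the elimination of never-best responses, both mainly for two players. The number of PSNEs of a large random game is asymptotically Poisson with mean $1$ (Rinott and Scarsini \cite{RS}).

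Convergence under all fair schedules has been studied for individual games. Nisan et al.\ \cite{NSZ} derived it from solvability, Engelberg et al.\ \cite{EFSW} studied the complexity of verifying it, and Kukushkin \cite{K} considered a related property of best-response paths. Jaggard et al.\ \cite{JLSW} showed that if simultaneous moves are also allowed, it is impossible in a game with unique best responses and two or more PSNEs. We know of no earlier count of robust games with $n\geq3$ players.

\subsection{Our Contribution}
We determine the logarithm of the frequency of robust games as $n\to\infty$, up to a factor $1+o(1)$ and uniformly in $m$. The frequency is exponentially small in $q$, and on this scale it agrees with that of solvable games. For $2$-strategy games we determine the frequency itself, up to a constant that we do not evaluate. On this finer scale the two classes separate: a typical robust $2$-strategy game is not solvable and has about $n$ PSNEs.

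The proofs use several known ideas. These are Br\`egman's bound on permanents \cite{B}, the invariance of the Dulmage--Mendelsohn decomposition \cite{DM}, the encoding of acyclic orientations by degree sequences (see Kahale and Schulman \cite{KS}), and Karger's way of counting cuts with spanning trees \cite{Ka}. Counting structures on the hypercube as a simple pattern with a few defects goes back to Korshunov and Sapozhenko \cite{KoS}.

\section{Methods}

\subsection{Notation}
The players are $N=\{1,\dots,n\}$, and each has the strategies $M=\{1,\dots,m\}$, where $m\geq2$. An \emph{environment} of player $i$ is a choice $x_{-i}$ of strategies for the others. Each player has $q:=m^{n-1}$ environments. Payoffs are i.i.d.\ from a continuous distribution, so best responses are almost surely unique, and they are independent and uniform on $M$. We identify games with the same best responses. The \emph{frequency} of a class of games is its probability.

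One step of elimination removes a strategy that is not the best response to any environment made up of strategies not yet removed. A game is solvable if some sequence of such steps leaves a single profile. For $m=2$ this is the same as dominance-solvability. We write $r_{n,m}$ and $s_{n,m}$ for the frequencies of robust and of solvable games.

\subsection{Games as Graphs}
The \emph{best-response digraph} has vertex set $M^n$, with an edge from $x$ to $y\neq x$ if $y$ arises from $x$ by one player's best response. By a \emph{component} of a digraph we always mean a strongly connected component.

As in \cite{WH}, a \emph{node} is an environment of a player. We identify it with the set of the $m$ profiles that extend it, and write $\ell_i(x)$ for the node of player $i$ containing $x$. The \emph{winner} $w(\ell)\in\ell$ is the profile at which the player of $\ell$ best responds. For $J\subseteq N$, let $V_J$ be the set of nodes of the players in $J$.

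The \emph{node graph} has an edge from each node $\ell$ to each of the other $n-1$ nodes containing $w(\ell)$. It is the union of the $n$-partite graphs of \cite{WH} over all clockwork orders.

\begin{lemma}\label{char}
A game is robust if and only if, for every component of its best-response digraph with at least two profiles, some player best responds at none of these profiles. In a robust game, every component of the node graph with more than $n$ nodes omits all nodes of some player.
\end{lemma}

In either graph we call such a player a \emph{witness} of the component.

\section{Results}

\subsection{Robust games with any number of strategies}

\begin{theorem}\label{rate}
There is an absolute constant $n_0$ such that for all $n\geq n_0$ and all $m\geq2$,
\begin{equation*}
\left(1-\frac1m\right)^{\left(1+\frac{2}{n-1}\right)m^n}\leq s_{n,m}\leq r_{n,m}\leq\left(1-\frac1m\right)^{\left(1-n^{-1/10}\right)m^n}.
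\end{equation*}
\end{theorem}

Robustness thus costs about as much as forbidding, at every profile, one specified player to be best responding. For instance,
\begin{align*}
r_{n,3}&=(2/3)^{(1+o(1))3^n} &&\text{as } n\to\infty,\\
r_{n,m}&=\exp\left(-(1+o(1))\,m^{n-1}\right) &&\text{as } n,m\to\infty \text{ at any relative speed}.
\end{align*}
The bounds apply to every class between solvable and robust games. One such class consists of the games that converge under all fair schedules with simultaneous moves allowed. For fixed $m$ and $n\to\infty$, a comparison with \cite{J1} shows that almost every robust game has a best-response cycle.

\subsection{Robust games with two strategies}

\begin{theorem}\label{sharp}
There are constants $C,C'>0$ such that, as $n\to\infty$,
\begin{align*}
r_{n,2}&=\left(C+O(n2^{-n/2})\right)\,n!\,(2e)^n\,2^{-2^n},\\
s_{n,2}&=\left(C'+O(n2^{-n/2})\right)\,n!\,2^n\,2^{-2^n}.
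\end{align*}
\end{theorem}

The next result explains the extra factor $e^n$.

\begin{theorem}\label{poisson}
Draw an $n$-player, $2$-strategy game conditioned on being robust, and let $K_n$ be its number of PSNEs.
\begin{enumerate}
\item[(a)] With probability $1-O(n2^{-n/2})$, some player has a strategy that is a best response only at PSNEs, and deleting it leaves a robust game among the other $n-1$ players.
\item[(b)] The total variation distance between the law of $K_n$ and the Poisson law with mean $n$ tends to $0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

A typical robust $2$-strategy game therefore resembles a dominance-solvable one, except that each elimination step leaves about one equilibrium behind. Under the clockwork sequence, convergent games become rarer as the number of PSNEs grows \cite[Theorem 2]{WH}. Among robust $2$-strategy games, the share with any bounded number of PSNEs tends to zero. By \cite{JLSW}, almost all of these games can then oscillate forever if simultaneous moves are allowed.

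\section{Conclusion}
We have studied games that converge in every fair order of play. With many players, the logarithm of their frequency is asymptotically that of solvable games, whatever the number of strategies. With two strategies, almost all of them nevertheless fail to be solvable, and they have about as many PSNEs as players.

Our results do not give the exact exponential rate for a fixed $n\geq3$ as $m\to\infty$, and Theorem \ref{rate} gives no upper bound for $n<n_0$. The analogues of Theorems \ref{sharp} and \ref{poisson} for $m\geq3$ also remain open.

\section{Proofs}
In all estimates $n$ is sufficiently large and implied constants are absolute. Logarithms without a base are natural. We often use
\begin{equation}\label{scale}
q\geq 2^{n-1},\qquad e^{-2q}\leq(1-1/m)^{m^n}\leq e^{-q}.
\end{equation}
We also need the following standard isoperimetric fact:
\begin{equation}\label{iso}
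\text{a nonempty $P\subseteq M^n$ contains at most $\tfrac1m|P|\log_m|P|$ whole nodes.}
\end{equation}
Indeed, let $P$ contain $a$ nodes and let $x$ be uniform on $P$. The chain rule for entropy gives $\log|P|\geq\sum_i\mathrm{Ent}(x_i\mid x_{-i})\geq(am/|P|)\log m$.

\begin{proofof}{Lemma \ref{char}}
Under a fair sequence, a trajectory that is eventually constant ends at a PSNE. Any other trajectory eventually stays in one component with at least two profiles. Each player best responds just after her turn, so this component has no witness. Conversely, suppose that such a component has no witness. Take a closed walk through all its profiles, and insert a turn for each player at a profile where she already best responds. Repeating this walk gives a fair sequence that does not converge.

If $\ell\to\ell'$ in the node graph, then $w(\ell)=w(\ell')$ or $w(\ell)\to w(\ell')$. So the winners of a component of the node graph lie in one component of the best-response digraph. More than $n$ nodes have at least two distinct winners, and a witness of the latter component owns none of these nodes.
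\end{proofof}

\subsection{Any number of strategies}
If the witnesses were known in advance, each profile would contribute a factor of about $1-1/m$. The difficulty is that they depend on the game. Lemmas \ref{descending} and \ref{clusters} show that most of them can be read off from the best responses of a few players and a short description. Lemma \ref{count} then uses the best responses of the other players.

Number the components of the node graph by distinct integers in $\{1,\dots,nq\}$ so that the number never increases along an edge. Let $h(\ell)$ be the number of the component of $\ell$. Thus
\begin{equation}\label{mono}
h(\ell)\geq h(\ell')\quad\text{whenever } w(\ell)\in\ell'.
\end{equation}
An edge is \emph{descending} if it joins different components. Let $D$ be the number of descending edges.

\begin{lemma}\label{descending}
With probability at least $1-e^{-2q}$, we have $D\leq nq\log n$.
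\end{lemma}

\begin{proofof}{Lemma \ref{descending}}
Fix a game. For a profile $x$, let the \emph{score} $\sigma(x)$ be the number of nodes with winner $x$. Let $\hat h(x)=\max_{\ell\ni x}h(\ell)$, and let $t(x)$ be the number of nodes attaining this maximum. By \eqref{mono}, $\hat h(w(\ell))=h(\ell)$ for all $\ell$, and
\begin{equation}\label{Dformula}
D=\sum_x\sigma(x)\,(n-t(x)).
\end{equation}
Let $w'$ be the winners of another game with the same scores. Then $\hat h(w'(\ell))\geq h(\ell)$ for all $\ell$, while
\begin{equation*}
\sum_\ell\hat h(w'(\ell))=\sum_x\sigma(x)\hat h(x)=\sum_\ell h(\ell).
\end{equation*}
Hence $\hat h(w'(\ell))=h(\ell)$ for all $\ell$. So $h$ never increases along an edge of the second node graph, and it is constant on each component of that graph. By symmetry the two graphs have the same components, and \eqref{Dformula} counts the descending edges of both.

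Form a square $0$-$1$ matrix with one row for each node and $\sigma(x)$ columns for each profile $x$. Put a $1$ where $x\in\ell$ and $h(\ell)=\hat h(x)$. Each game with scores $\sigma$ contributes $\prod_x\sigma(x)!$ to the permanent. Br\`egman's theorem \cite{B} says that a $0$-$1$ matrix with positive column sums $t_1,t_2,\dots$ has permanent at most $\prod_i\phi(t_i)$, where $\phi(t)=(t!)^{1/t}$. So at most $\prod_x\phi(t(x))^{\sigma(x)}/\sigma(x)!$ games have scores $\sigma$.

Since $\phi(t)\leq(t+1)/2$, for $t<n$ we have
\begin{equation*}
\frac{\phi(t+1)}{\phi(t)}=\left(\frac{t+1}{\phi(t)}\right)^{1/(t+1)}\geq2^{1/n}.
\end{equation*}
Thus $\phi(t)2^{(n-t)/n}\leq\phi(n)$. We sum over all $\sigma$ with total $nq$ and use \eqref{Dformula} and the multinomial theorem:
\begin{equation*}
\E\,2^{D/n}\leq\frac{\phi(n)^{nq}}{m^{nq}}\sum_\sigma\prod_x\frac1{\sigma(x)!}=\frac{(n!)^q\,q^{nq}}{(nq)!}\leq\left(\frac{n!\,e^n}{n^n}\right)^q\leq(e\sqrt n)^q.
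\end{equation*}
Markov's inequality gives $\Prob(D>nq\log n)\leq(e\,n^{1/2-\log2})^q\leq e^{-2q}$.
\end{proofof}

Put $k=\lceil n^{1/3}\rceil$. A \emph{sample} is a pair $(J,B)$, where $J$ is a set of $k$ players and $B\subseteq V_J$ has at most $qn^{-1/4}$ nodes. The number of samples is at most
\begin{equation}\label{samples}
2^n\left(ekn^{1/4}\right)^{qn^{-1/4}}\leq\exp\left(qn^{-1/5}\right).
\end{equation}
Given a sample, join each $\ell\in V_J\setminus B$ to all nodes of $V_J$ containing $w(\ell)$. The connected pieces of this undirected graph on $V_J$ are the \emph{clusters}. A cluster is \emph{small} if it has fewer than $n^3m$ nodes, and \emph{large} otherwise.

\begin{lemma}\label{clusters}
With probability at least $1-e^{-2q}$, for every sample at most $50q\log n$ nodes lie in small clusters.
\end{lemma}

\begin{proofof}{Lemma \ref{clusters}}
Fix a sample. Start with the partition of $V_J$ into single nodes, and reveal the winners of $V_J\setminus B$ one at a time. When $w(\ell)$ is revealed, merge all parts that have a node containing it. Let $Z_\ell\in[0,k]$ be the resulting decrease in the number of parts, and let $\mu_\ell$ be its conditional mean given the past. Then $\sum Z_\ell\leq kq$.

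As $e^{-z}\leq1-z/2$ on $[0,1]$, the conditional mean of $e^{-Z_\ell/k}$ is at most $e^{-\mu_\ell/(2k)}$. Hence $\E\exp\left(\sum\mu_\ell/(2k)-\sum Z_\ell/k\right)\leq1$, and $\sum\mu_\ell\leq8kq$ with probability at least $1-e^{-3q}$. By \eqref{samples}, this holds for all samples with probability at least $1-e^{-2q}$.

Let $\nu(x)$ be the number of clusters that have a node containing $x$. Parts only merge, so $\mu_\ell\geq\frac1m\sum_{x\in\ell}(\nu(x)-1)$. Therefore
\begin{equation*}
\frac km\sum_x(\nu(x)-1)\leq 8kq+k|B|\leq9kq,\qquad\text{so}\qquad\sum_x\nu(x)\leq10m^n.
\end{equation*}
A small cluster with $a$ nodes covers at most $n^3m^2$ profiles, and $\log_m(n^3m^2)\leq5\log n$. By \eqref{iso} it covers at least $am/(5\log n)$ profiles. The numbers of profiles covered by all clusters add up to $\sum_x\nu(x)$, and the claim follows.
\end{proofof}

For the next lemma, fix a set $J$ of $k$ players, a set $Y\subseteq M^n$ with
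\begin{equation}\label{Ysize}
|Y|\leq150\,m^n(\log n)/k,
\end{equation}
and functions $g:M^n\setminus Y\to\mathbb Z$ and $\iota:M^n\setminus Y\to N\setminus J$. For a node $\ell$ of a player $i\notin J$ and a profile $x\in\ell$, put
\begin{equation*}
\Lambda_\ell(x)=\begin{cases}
\emptyset&\text{if }x\in Y,\\
\{y\in\ell\setminus Y: g(y)<g(x)\}&\text{if }x\notin Y,\ \iota(x)\neq i,\\
\{y\in\ell\setminus Y: g(y)\leq g(x)\}&\text{if }x\notin Y,\ \iota(x)=i.
\end{cases}
\end{equation*}
Let $L=\bigcup_{\ell\notin V_J}\Lambda_\ell(w(\ell))$, and consider the event
\begin{equation}\label{event}
\text{at most $9q\log n$ nodes outside $V_J$ have their winner in $L$.}
\end{equation}
It depends only on the winners outside $V_J$.

\begin{lemma}\label{count}
The event \eqref{event} has probability at most
\begin{equation*}
(1-1/m)^{m^n}\exp\left(O(qn^{-1/9}\log^2n)\right).
\end{equation*}
\end{lemma}

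\begin{proofof}{Lemma \ref{count}}
Split $N\setminus J$ into sets $I_1,I_2$ of at least $n/3$ players each, and write $L=L_1\cup L_2$ accordingly. Given the winners of $V_{I_1}$, the number of nodes of $V_{I_2}$ with winner in $L_1$ is a sum of independent indicators with mean $|I_2||L_1|/m$. If $|L_1|\geq54m^n(\log n)/n$, this mean is at least $18q\log n$. Chernoff's bound then gives \eqref{event} a conditional probability of at most $e^{-2q\log n}$. The same holds for $L_2$. By \eqref{scale}, it remains to bound the probability of
\begin{equation}\label{Lsize}
|L|\leq108\,m^n(\log n)/n.
\end{equation}

Put $\varepsilon=n^{-1/9}$, $\eta=n^{-7/9}$ and $\lambda=(\log n)/(\varepsilon\eta m)$. Reveal the winners outside $V_J$ one at a time. At a node $\ell$ of player $i$, let $F$ be the set of its profiles that lie neither in $Y$ nor in the part of $L$ built so far. Put
\begin{equation*}
W=\{x\in F:\iota(x)=i\},\qquad\Delta(x)=|\Lambda_\ell(x)\cap F|.
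\end{equation*}
Revealing $w(\ell)$ adds $\Delta(w(\ell))$ profiles to $L$. Call $\ell$ \emph{wide} if $|F|\geq\eta m$. For a wide node and $u=\varepsilon|F|$, we claim that
\begin{equation}\label{claim}
\sum_{x\in F}\min(\Delta(x),u)\geq(1-2\varepsilon)\,u\,|W|.
\end{equation}

Let $W_0=\{x\in W:\Delta(x)<u\}$. The profiles of $W\setminus W_0$ contribute $u(|W|-|W_0|)$, so we may assume $W_0\neq\emptyset$. Let $x_0$ maximize $g$ on $W_0$, and let $F_0=\{y\in F:g(y)\leq g(x_0)\}$. Then $W_0\subseteq F_0$ and $|F_0|=\Delta(x_0)<u$. If $|W|\geq|F|/2$, then $|W_0|\leq2\varepsilon|W|$ and \eqref{claim} follows. Otherwise $F\setminus(W\cup F_0)$ has at least $|F|/2-u\geq u$ profiles. Each has $\Delta\geq|F_0|\geq|W_0|$, so together they contribute at least $u|W_0|$. This proves \eqref{claim}.

At a wide node $\lambda u\geq\log n$, so concavity gives
\begin{equation*}
1-e^{-\lambda\Delta(x)}\geq(1-\varepsilon)\min(\Delta(x),u)/u.
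\end{equation*}
By \eqref{claim}, the conditional mean of $e^{-\lambda\Delta(w(\ell))}$ is then at most
\begin{equation*}
1-(1-3\varepsilon)\frac{|W|}m\leq\theta^{|W|},\qquad\theta:=1-\frac{1-3\varepsilon}m\leq\left(1-\frac1m\right)e^{6\varepsilon/m}.
\end{equation*}
At other nodes it is at most $1$. Writing $T$ for the sum of $|W|$ over all wide nodes, we obtain
\begin{equation}\label{super}
\E\left[e^{-\lambda|L|}\,\theta^{-T}\right]\leq1.
\end{equation}

Every $x\notin Y\cup L$ belongs to the set $W$ of the node $\ell_{\iota(x)}(x)$. A node that is not wide has at least $m/2$ profiles in $Y\cup L$. So there are at most $2n|Y\cup L|/m$ such nodes, each with $|W|<\eta m$. If \eqref{Lsize} holds, then by \eqref{Ysize}
\begin{equation*}
T\geq m^n-(1+2\eta n)|Y\cup L|\geq\left(1-O(n^{-1/9}\log n)\right)m^n,
\end{equation*}
and also $\lambda|L|\leq108\,qn^{-1/9}\log^2n$. Markov's inequality applied to \eqref{super} finishes the proof.
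\end{proofof}

\begin{proofof}{Theorem \ref{rate}}
\emph{Lower bound.} Solvable games are robust \cite{NSZ}. Indeed, once play uses only strategies that survive the first $t$ elimination steps, it does so forever. The strategy removed in step $t+1$ then disappears at its owner's next turn. This argument also allows simultaneous moves.

Now try to eliminate strategy $m$ of players $1,\dots,n$ in turn, then strategy $m-1$, and so on down to strategy $2$. When we reach strategy $a$ of player $i$, she has $(a-1)^{i-1}a^{n-i}$ surviving environments. Given that the earlier steps succeeded, her best responses to them are independent and uniform on $\{1,\dots,a\}$. Hence
\begin{equation}\label{lower}
s_{n,m}\geq\prod_{a=2}^m\left(1-\frac1a\right)^{a^n-(a-1)^n}.
\end{equation}
Put $c_a=\log\frac a{a-1}$, so that $c_a-c_{a+1}\leq2/a^2$ and $c_m\geq1/m$. Summation by parts gives
\begin{equation*}
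-\log s_{n,m}\leq m^nc_m+2\sum_{a=2}^{m-1}a^{n-2}\leq m^nc_m+\frac{2m^{n-1}}{n-1}\leq\left(1+\frac2{n-1}\right)m^nc_m.
\end{equation*}

\emph{Upper bound.} Consider a robust game that satisfies the conclusions of Lemmas \ref{descending} and \ref{clusters}. Fix a witness for each component of its node graph with more than $n$ nodes. For a set $J$ of $k$ players, let $B$ consist of the nodes of $V_J$ that have a descending edge into $V_J$, or whose component has its chosen witness in $J$.

If $J$ is uniformly random, the mean of $|B|$ is at most $(D+nq)k^2/n^2\leq\frac13qn^{-1/4}$. The mean number of descending edges into $V_J$ is at most $kq\log n$. So we can choose $J$ such that $(J,B)$ is a sample and at most $3kq\log n$ descending edges enter $V_J$. Averaging again, we find $j\in J$ such that
\begin{itemize}
\item at most $9q\log n$ descending edges enter nodes of player $j$, and
\item at most $150q(\log n)/k$ nodes of player $j$ lie in small clusters.
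\end{itemize}

By the choice of $B$, every cluster lies in a single component. A large cluster has more than $n$ nodes, not all of them in $B$, so its component has its chosen witness outside $J$. Let $Y$ be the set of $x$ for which $\ell_j(x)$ lies in a small cluster. Then \eqref{Ysize} holds. For $x\notin Y$, let $g(x)=h(\ell_j(x))$, and let $\iota(x)$ be the witness of the component of $\ell_j(x)$.

We check that \eqref{event} holds for these data. Let $\ell$ be a node of a player $i\notin J$ with winner $x\notin Y$. By \eqref{mono}, $h(\ell)\geq g(x)$. The inequality is strict if $\iota(x)=i$, because the component numbered $g(x)$ then has no node of player $i$. So $h(\ell)>g(y)$ for all $y\in\Lambda_\ell(x)$. Using \eqref{mono} again, every node with a winner $y\in L$ has a descending edge to $\ell_j(y)$. There are at most $9q\log n$ such nodes, as required.

The data $Y,g,\iota$ are determined by $(J,B,j)$, the winners of $V_J$, and a number and a witness for each large cluster. There are at most $kq/(n^3m)$ large clusters, so the numbers and witnesses can be chosen in at most
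\begin{equation*}
(n^2q)^{kq/(n^3m)}\leq e^{q/n}
\end{equation*}
ways. For each $(J,B,j)$, condition on the winners of $V_J$. If \eqref{Ysize} holds, apply Lemma \ref{count} to each of these choices. With \eqref{samples} this gives
\begin{equation*}
r_{n,m}\leq2e^{-2q}+n\exp\left(qn^{-1/5}+\frac qn+O(qn^{-1/9}\log^2n)\right)\left(1-\frac1m\right)^{m^n}.
\end{equation*}
The theorem follows from \eqref{scale}.
\end{proofof}

\subsection{Two strategies}
For $m=2$, the best-response digraph is a uniformly random orientation $\omega$ of the hypercube $Q_n$, and the PSNEs are its sinks. From now on, components are those of $\omega$. A witness of a component is a direction in which every vertex of the component has an outgoing edge. These edges all leave the component.

For a set $A$ of vertices of $Q_d$, let $\partial A$ be the number of edges between $A$ and its complement. By \eqref{iso},
\begin{equation}\label{cubeiso}
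\partial A\geq|A|\log_2(2^d/|A|).
\end{equation}
Let $\mathcal T_d$ be the family of images of one spanning tree of $Q_d$ under the $2^dd!$ automorphisms. Each edge lies in a fraction less than $2/d$ of these images. So, as in \cite{Ka},
\begin{equation}\label{trees}
\text{given any $b$ edges, some tree in $\mathcal T_d$ contains at most $2b/d$ of them.}
\end{equation}

Put $\delta=2^{-40}$. A \emph{giant} of an orientation of $Q_d$ is a component $S$ whose complement $X$ has at most $\delta2^d$ vertices. The orientation is \emph{clean} if it has a giant and no two vertices of $X$ are adjacent. In that case $X$ is exactly the set of sinks and sources. It is known that most orientations have this form (see \cite{ACSZ,J1}). We need an exponential moment as well.

\begin{lemma}\label{giant}
For a uniformly random orientation of $Q_d$,
\begin{equation*}
\Prob(\text{not clean})=O(d^22^{-d}),\qquad\E\left[25^{|X|};\text{ there is a giant}\right]=O(1).
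\end{equation*}
\end{lemma}

\begin{proofof}{Lemma \ref{giant}}
We may take $d$ large. Up to complementation, a set is determined by its boundary edges in any spanning tree. By \eqref{trees}, for $b\geq2^{0.9d}$ the number of sets with $\partial A=b$ is at most
\begin{equation}\label{cuts}
2^{d+1}d!\left(\frac{ed\,2^d}{2b}\right)^{2b/d}\leq2^{b/4}.
\end{equation}

Give a set $A$ the weight $625^{|A|}2^{-\partial A}$. If $2^{0.9d}<|A|\leq\delta2^d$, then $\partial A\geq40|A|$ by \eqref{cubeiso}, so the weight is at most $2^{-3\partial A/4}$. By \eqref{cuts}, these sets have total weight $O(2^{-d})$. There are at most $2^d(ed)^a$ connected sets of size $a$. By \eqref{cubeiso}, those with $2\leq a\leq2^{0.9d}$ have total weight at most
\begin{equation*}
\sum_{2\leq a\leq2^{0.9d}}2^d\left(625\,e\,d\,a\,2^{-d}\right)^a=O(d^22^{-d}),
\end{equation*}
as one sees by treating $a\leq30$ and $a>30$ separately. Single vertices have total weight $625$. The weight is multiplicative over connected pieces, so all sets of size at most $\delta2^d$ together have weight $O(1)$.

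Call $A$ \emph{one-way} if its boundary edges all point in or all point out. This has probability at most $2^{1-\partial A}$. List the components so that all edges between them point forward. If there is no giant, some initial segment of the list forms a one-way set such that it and its complement both have at least $\delta2^{d-1}$ vertices. By \eqref{cubeiso} and \eqref{cuts}, this has probability $O(2^{-d})$.

If there is a giant $S$, split $X$ into the vertices that can reach $S$ and those that cannot. Both parts are one-way, and the larger part $A$ satisfies $25^{|X|}\leq625^{|A|}$. This proves the moment bound.

Connected pieces of a one-way set are one-way. So if $X$ contains two adjacent vertices, then either there is a connected one-way set with between $2$ and $\delta2^d$ vertices, or a source is adjacent to a sink. The first event has probability $O(d^22^{-d})$, and the second at most $d2^d2^{1-2d}$.
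\end{proofof}

Call a component \emph{bad} if it has at least two vertices and no witness. Let $\beta$ be the number of vertices in bad components, so that a game is robust exactly when $\beta=0$. The restriction of a robust game to a half-cube need not be robust. We therefore run an induction on
\begin{equation*}
z_n:=\E\,4^{-\beta}\geq r_{n,2}\geq2^{-2^n},
\end{equation*}
where the last inequality follows from \eqref{lower}.

Let $H=\{x:x_i=a\}$ be a half-cube and $H'$ the opposite half. We say that $\omega$ is \emph{split by $H$} if it has a component $S\subseteq H$ with witness $i$ and $|H\setminus S|\leq\delta2^{n-1}$.

At most one half-cube can split $\omega$. If two opposite halves did, some edge between them would point both ways. If two overlapping halves did, their components would meet and hence coincide. They would then lie in a quarter of the cube, which is too small.

\begin{lemma}\label{stability}
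There is a constant $c>0$ such that
\begin{equation*}
\E\left[4^{-\beta};\ \omega\text{ is not split}\right]\leq2^{-(1+c)2^n}.
\end{equation*}
\end{lemma}

\begin{proofof}{Lemma \ref{stability}}
Put $v=2^n$ and $c=\delta/14$. Let $\Gamma$ be the set of directed edges between different components. We first show that $\Gamma$ is determined by the differences between its out-degree and in-degree at all vertices. Let $\Gamma'$ come from another orientation and have the same differences. Let $f$ be constant on the components of the first orientation and strictly decreasing along $\Gamma$. Then
\begin{equation*}
\sum_{(x,y)\in\Gamma'}(f(x)-f(y))=\sum_{(x,y)\in\Gamma}(f(x)-f(y))=\sum_{\text{edges }xy}|f(x)-f(y)|.
\end{equation*}
This forces $\Gamma\subseteq\Gamma'$, and equality follows by symmetry. So $\Gamma$ takes at most $(2n+1)^v$ values, each with probability at most $2^{-|\Gamma|}$. Outside an event of probability at most $2^{-2v}$ we thus have $|\Gamma|=O(v\log n)$, and we assume this from now on.

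By \eqref{trees}, some tree in $\mathcal T_n$ can be cut into $O(v(\log n)/n)$ pieces, each lying in one component. In particular there are $o(v)$ sinks.

List the components so that $\Gamma$ points forward. Let $S$ be the first component at which the cumulative size reaches $v/8$. Let $U$ be the union of the earlier components and $U^+$ the union of the later ones. Label each component by the one of $U,S,U^+$ that contains it, and by a witness, or else by ``bad'' or ``sink''. The resulting labelling of the vertices is specified by a tree, the places where it is cut, and a label for each piece. So only $2^{o(v)}$ labellings occur.

A labelling fixes the direction of the witness edge at every vertex that is neither bad nor a sink. These are $v-\beta-o(v)$ distinct edges. It also fixes the directions of all other edges joining two of the sets $U,S,U^+$; let $\gamma$ be their number. The labelling therefore contributes at most $2^{-v-\beta-\gamma+o(v)}$ to $z_n$. Those with $\beta+\gamma\geq2cv$ contribute at most $2^{-(1+2c)v+o(v)}$ in total.

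It remains to show that $\omega$ is split when $\beta+\gamma<2cv$. For $A=U$ and for $A=U\cup S$, all boundary edges point out of $A$, so $\partial A\leq|A|+\gamma$. Since $|U|<v/8$, \eqref{cubeiso} gives $3|U|\leq|U|+\gamma$, and so $|U|\leq cv$. Since $|U\cup S|\geq v/8$, it also gives $\log_2(v/|U\cup S|)\leq1+16c$. Hence
\begin{equation*}
|S|\geq2^{-1-16c}v-cv\geq(1-14c)v/2=(1-\delta)2^{n-1}.
\end{equation*}
This exceeds $\beta$, so $S$ has a witness $i$. As $S$ is connected and contains no edge in direction $i$, it lies in a half-cube $\{x:x_i=a\}$.
\end{proofof}

\begin{proofof}{Theorem \ref{sharp}}
Write $r_n=r_{n,2}$, $s_n=s_{n,2}$, $\rho_n=n2^{-n/2}$ and $a_n=2n\cdot2^{-2^{n-1}}$.

Fix one of the $2n$ half-cubes $H=\{x:x_i=a\}$, and let $x'\in H'$ be the neighbour of $x\in H$. An orientation $\omega$ consists of three independent parts: its restriction $\omega_H$ to $H$, its restriction $\omega'$ to $H'$, and the set
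\begin{equation*}
R=\{x\in H:x'\to x\}.
\end{equation*}
Each value of $R$ has probability $2^{-2^{n-1}}$. If $\omega$ is split by $H$, then $S$ is the giant of $\omega_H$ and $R\subseteq X=H\setminus S$. A bad component of $\omega'$ lies in a component of $\omega$ that either is bad or has witness $i$. In the second case all its vertices are of the form $x'$ with $x\in R$. Thus
\begin{equation}\label{restrict}
\beta(\omega')\leq\beta(\omega)+|R|.
\end{equation}

\emph{The main term.} Call $\omega$ \emph{standard} if, for some $H$, the orientation $\omega_H$ is clean and $R$ consists of sinks of $\omega_H$. Every edge from $H'$ to $H$ then ends in a sink of $\omega$. So the components of $\omega$ are those of $\omega_H$ and those of $\omega'$. In particular $\omega$ is split by $H$, and $H$ is unique. No two vertices of $R$ are adjacent, so $i$ is not a witness of any component of $\omega'$ with at least two vertices. It follows that $\beta(\omega)=\beta(\omega')$.

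Let $\xi$ be the number of sinks of a uniformly random orientation of $Q_{n-1}$, and put $\kappa_n=\E[2^\xi;\text{ clean}]$. Standard orientations contribute exactly
\begin{equation}\label{main}
a_n\kappa_nz_{n-1}\ \text{ to } z_n\qquad\text{and}\qquad a_n\kappa_nr_{n-1}\ \text{ to } r_n.
\end{equation}
Any $t$ pairwise non-adjacent vertices are all sinks with probability $2^{-(n-1)t}$. Hence
\begin{equation*}
\frac{1-t^2n2^{1-n}}{t!}\leq\E\binom\xi t\leq\frac1{t!},
\end{equation*}
and in particular $\E\,4^\xi\leq e^3$. By Lemma \ref{giant} and the Cauchy--Schwarz inequality, $\E[2^\xi;\text{ not clean}]=O(\rho_n)$. Therefore
\begin{equation}\label{defects}
\sum_{t\geq0}\left|\E\left[\binom\xi t;\text{ clean}\right]-\frac1{t!}\right|=O(\rho_n).
\end{equation}
So $\kappa_n=e+O(\rho_n)$, and $z_n\geq a_nz_{n-1}$.

\emph{The other terms.} A non-standard orientation is of one of three kinds.

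First, it may not be split. By Lemma \ref{stability}, these orientations contribute at most $2^{-c2^n}z_n$ to $z_n$.

Second, it may be split by a half-cube $H$ with $\omega_H$ not clean. We use \eqref{restrict} and $\sum_{R\subseteq X}4^{|R|}=5^{|X|}$. By Lemma \ref{giant} and the Cauchy--Schwarz inequality, the contribution is at most
\begin{equation*}
a_nz_{n-1}\,\E\left[5^{|X|};\text{ giant, not clean}\right]=O(\rho_nz_n).
\end{equation*}

Third, it may be split by $H$ with $\omega_H$ clean, while $R$ contains a source $x$ of $\omega_H$. Then $x'$ is a source of $\omega'$. Otherwise there is an edge $y'\to x'$, where $y\in S$ because $y$ is adjacent to $x$. The cycle $y\to y'\to x'\to x\to y$ would then put $x$ in $S$.

To bound this case, let $\zeta_n$ be the mean of $4^{-\beta}$ times the number of sources of $\omega$. In a split orientation every source is $x$ or $x'$ for some $x\in X$, and $x,x'$ are not both sources. So there are at most $|X|$ sources, and
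\begin{equation*}
\zeta_n\leq2^n2^{-c2^n}z_n+a_nz_{n-1}\,\E\left[|X|5^{|X|};\text{ giant}\right]=O(z_n).
\end{equation*}
By symmetry, $\E[4^{-\beta(\omega')};\ x'\text{ is a source of }\omega']=2^{1-n}\zeta_{n-1}$ for each $x'$. The third kind therefore contributes at most
\begin{equation*}
a_n\,2^{1-n}\zeta_{n-1}\,\E\left[|X|5^{|X|};\text{ giant}\right]=O(2^{-n}z_n).
\end{equation*}

\emph{The recursion.} We have shown that non-standard orientations contribute $O(\rho_nz_n)$ to $z_n$. By \eqref{main},
\begin{equation*}
\frac{r_n}{z_n}\geq(1-O(\rho_n))\,\frac{r_{n-1}}{z_{n-1}}.
\end{equation*}
Since $\sum\rho_n<\infty$ and every $r_n$ is positive, $z_n=O(r_n)$. Hence
\begin{equation}\label{typical}
\Prob(\text{not standard}\mid\text{robust})=O(\rho_n),
\end{equation}
and $r_n=(1+O(\rho_n))\,e\,a_nr_{n-1}$. The sequence $n!\,(2e)^n2^{-2^n}$ satisfies this recursion without the error term, and $\sum_{j>n}\rho_j=O(\rho_n)$. This gives the formula for $r_n$.

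A game is solvable exactly when, for some $H$, we have $R=\emptyset$ and $\omega'$ is solvable. If $\omega_H$ is also clean, then $H$ is the unique half-cube that splits $\omega$. Thus
\begin{equation*}
a_ns_{n-1}\,\Prob(\omega_H\text{ is clean})\leq s_n\leq a_ns_{n-1},
\end{equation*}
and the formula for $s_n$ follows in the same way.
\end{proofof}

\begin{proofof}{Theorem \ref{poisson}}
In a standard robust game, the strategy defining $H$ is a best response only at the profiles of $R$. These are PSNEs, and $\omega'$ is robust. So (a) follows from \eqref{typical}.

For (b), condition on the game being robust and standard with a given $H$. Then $\omega'$ is a uniformly random robust orientation of $Q_{n-1}$, independent of $R$. The probability that $|R|=t$ is $\E[\binom\xi t;\text{ clean}]/\kappa_n$. So $\E|R|=O(1)$, and by \eqref{defects} the law of $|R|$ is within total variation distance $O(\rho_n)$ of the Poisson law $\mathrm{Po}(1)$.

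The sinks of $\omega$ are the vertices of $R$ and those sinks $x'$ of $\omega'$ with $x\notin R$. Together with \eqref{typical}, this gives
\begin{equation*}
\E K_n\leq\E K_{n-1}+O(1)+O(2^n\rho_n),
\end{equation*}
and so $\E K_n=O(2^n\rho_n)$. By symmetry, the probability that some sink $x'$ of $\omega'$ has $x\in R$ is at most $2^{1-n}\,\E|R|\,\E K_{n-1}=O(\rho_n)$. Hence, with independent summands,
\begin{equation*}
d_{\mathrm{TV}}\left(K_n,\ K_{n-1}+\mathrm{Po}(1)\right)=O(\rho_n).
\end{equation*}
Iterating down to a large fixed $j$ gives
\begin{equation*}
d_{\mathrm{TV}}\left(K_n,\ K_j+\mathrm{Po}(n-j)\right)=O(\rho_j).
\end{equation*}
As $n\to\infty$, adding a fixed independent integer-valued random variable changes the law $\mathrm{Po}(n-j)$ by $o(1)$ in total variation. We apply this to $K_j$ and to $\mathrm{Po}(j)$, and get $\limsup_n d_{\mathrm{TV}}(K_n,\mathrm{Po}(n))=O(\rho_j)$. Letting $j\to\infty$ proves (b).
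\end{proofof}

\end{document}
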